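# How Long a History Separates Recency from Personal Taste?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user may return to an item because she consumed it recently, or because she likes it. The hybrid model of repeat consumption multiplies a recency weight by an item quality, and assumes that all users agree about quality. We give each user her own unknown qualities, within a bounded ratio, and ask how many consumptions per user are needed to recover the weights.

We allow any weights whose successive ratios lie in $[1/2,\theta]$ for a fixed $\theta<1$. This covers the power laws with exponential cutoff that were fitted for this model. We assume that a fraction at least $e^{-O(T)}$ of the users start with two different items and try no third in their first $T$ steps. We prove that histories of length $T$ then determine the first $T-1$ weights up to an error that is doubly exponentially small in $T$. With $n$ users and $O(\log\log n)$ consumptions from each, a polynomial-time algorithm estimates these weights with error $n^{-1/2}(\log n)^{O(1)}$. The constants are not explicit.

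Conversely, no fixed $T$ identifies the weights in general. For a bounded catalog, polynomial accuracy requires $T=\Omega(\log\log n)$.

**Categories and Subject Descriptors.** G.3 [**Mathematics of Computing**]: Probability and Statistics

**Keywords.** Repeat consumption; recency; personalization; fixed effects

## 1. INTRODUCTION

Someone who ate at a café yesterday is more likely than her neighbor to eat there today. Perhaps yesterday's visit brought the place to mind. Perhaps she has always liked it more than her neighbor does. A recommender needs to know which, since only in the first case does prompting one visit lead to others.

Anderson, Kumar, Tomkins, and Vassilvitskii [2] proposed a model with both effects. A user repeats the item $e$ that she consumed $i$ steps ago with probability proportional to $w_i\,s(e)$. They found that recency predicts better than quality, and that $w$ is close to a power law with exponential cutoff. Their quality scores, however, are shared by all users. They left personalized quality to future work, and attributed part of their model's misfit to personal preference.

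Personal qualities make the weights hard to learn. Each new user brings new unknowns, and an item that she likes also tends to be one that she consumed recently. We could estimate her qualities from her own history, but that takes a long history. We show that much shorter histories suffice.

**Short histories are enough.** Suppose that quality ratios are bounded and that the weights decay exponentially, by at most a factor of two per step. We prove that the distribution of the first $T$ choices between two items determines $w_1,\dots,w_{T-1}$ to within $C\exp(-e^{cT})$, and does so stably. No parametric form is assumed for the weights or for the distribution of tastes. If enough users begin with just two items, then $O(\log\log n)$ consumptions from each of $n$ users give the parametric rate $n^{-1/2}$, up to logarithmic factors.

**Shorter histories are not.** Fix any $T$ and any schedule of novel items. For almost every power law with cutoff, there is a population whose behavior is reproduced exactly by all nearby weights. For a bounded catalog, "nearby" means within $\exp(-e^{CT})$. So $\log\log n$ is the correct order of the history length.

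**The method.** The probability of a two-item history is a rational function of the user's quality ratio. Because recency is additive, its poles are given by subset sums of the weights, and these sums are exponentially dense. An analytic function is determined to doubly exponential accuracy by its values on such a set. This lets us transfer exact identities from an idealized user, who has alternated between two items forever, to users with a finite past.

## 2. RELATED WORK

**Repeat consumption.** The hybrid model was fitted in [2] by alternating gradient steps, which reach a local maximum of the likelihood. Benson, Kumar, and Tomkins [3] extended the model and studied item lifetimes. Chierichetti, Kumar, and Tomkins [10] studied the limiting behavior of the recency model. We know of no earlier guarantee for recovering the weights under personal qualities.

**Finite memory.** Separating state dependence from heterogeneity is a classical problem [16], and personal qualities are incidental parameters in the sense of Neyman and Scott [19]. In logit models with finitely many lags they can be eliminated exactly, by conditioning [7, 17] or by moment identities [11, 18]. The same holds for duration effects that become constant after finitely many steps [1].

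We borrow two ideas from this work. One is to seek statistics whose mean vanishes for every taste, which is Bonhomme's functional differencing [4]. The other is to use partial fractions, as Dano [11] does. In our model every past choice matters, and in general no exact identity of finite length exists.

**Approximate elimination.** Bias corrections for general dynamic panels [13, 15] attain the parametric rate when $T$ grows as a power of $n$. Dhaene and Weidner [14] study an approximate form of functional differencing. Chernozhukov et al. [9] give bounds on average effects that shrink exponentially in $T$. We know of no earlier doubly exponential bound for a choice model with unbounded memory.

**Failures of identification.** Our lower bound follows the convexity argument of Chamberlain [8]; see [5] for models with feedback. What we add is a quantitative form of the linear independence that the argument needs. A different question, whether self-excitation can be imitated by a freely varying hidden rate, is answered for stationary linear Hawkes processes in [20].

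## 3. MODEL AND RESULTS

### 3.1 Description of the model

There are $n$ users, and we see the first $T\ge3$ consumptions of each. As in [2], the set $F$ of positions at which a user consumes a novel item is fixed before she makes any choice. At any other position $t$, she copies position $j<t$ with probability proportional to $w_{t-j}\,s(x_j)$, where $x_j$ is the item at position $j$.

The weights are shared, and $w_1=1$. The set $F$ and the qualities $s$ are personal, and may be related in any way. Given these, users choose independently. We assume that any two qualities of one user are within a fixed factor $Q>1$.

Fix $\theta\in(1/2,1)$ and let
$$\mathcal W=\{w:\ w_1=1,\ \ 1/2\le w_{i+1}/w_i\le\theta\ \text{ for all } i\}.$$
This set is convex and compact in $\ell^1$. Write $W_t=\sum_{i\le t}w_i$ and $W=\sum_i w_i\ge2$. A power law with exponential cutoff (PLECO) has $w_i\propto(i+\gamma)^{-\alpha}e^{-\beta i}$. Every fit in Table 3 of [2] lies in $\mathcal W$ for $\theta=e^{-1/2222}$.

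A *two-item user* is one with $F\cap[1,T]=\{1,2\}$. Call her first item 1 and her second item 0, so that a *history* is a binary word beginning with $10$. Her taste is the ratio $r=s(1)/s(0)\in I=[1/Q,Q]$. If $r$ has distribution $G$, let $p_{w,G}(h)$ be the probability that her sequence begins with $h$.

### 3.2 Results

THEOREM 1. *There are $C,c>0$, depending only on $\theta$ and $Q$, such that for all $T\ge 3$, all $w,w'\in\mathcal W$, and all distributions $G,G'$ on $I$,*
$$\sum_{i<T}|w_i-w_i'|\ \le\ C^T\max_{|h|\le T}\big|p_{w,G}(h)-p_{w',G'}(h)\big|+C\exp(-e^{cT}).$$

THEOREM 2. *Fix $\lambda\in(0,1)$, and let $T=\lceil c^{-1}\log\log n\rceil$ with $c$ as in Theorem 1. Suppose that $w\in\mathcal W$ and that at least $\lambda^Tn$ users are two-item users. There is a polynomial-time algorithm that, for large $n$ and whatever the personal qualities, returns with probability at least $1-1/n$ an estimate satisfying*
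$$\sum_{i<T}|\hat w_i-w_i|\le n^{-1/2}(\log n)^{C},\qquad C=C(\theta,Q,\lambda).$$

The hypothesis on $F$ holds with high probability if novelty is decided by independent coins with biases in $[\lambda,1-\lambda]$. The biases may depend on the time, the user, and her qualities.

THEOREM 3. *Fix $\alpha>0$, $\gamma\ge0$, and $Q>1$. For almost every $\beta>0$ there is a constant $C$ such that the following holds for the PLECO weights $w$. Let $T\ge3$ and $k\ge2$, and let $F$ have at most $k$ positions in $[1,T]$. Then some distribution of qualities gives, under $w$, a law on the first $T$ consumptions that is reproduced exactly by every positive $w'$ with $w'_1=1$ and*
$$\sum_{i<T}|w_i'-w_i|\le\exp(-CT^2k^T),$$
*together with a suitable distribution of qualities. All quality ratios involved are at most $Q$.*

In particular, $w'$ can be a PLECO with a slightly different $\beta$, and no number of users distinguishes it from $w$. So estimating even $w_2$ to within $n^{-\Omega(1)}$ requires $T\ge(1-o(1))\log_k\log n$ for a catalog of $k$ items. A population of two-item users satisfies the hypothesis of Theorem 2, so the history length there is optimal up to a constant factor. For an unbounded catalog, taking $k=T$ gives the slightly weaker bound $T=\Omega(\log\log n/\log\log\log n)$ for every novelty process.

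## 4. STABILITY

In this section we prove Theorem 1. Constants $C,c>0$ may change from line to line. We write $\nu(f)$ for $\int f\,d\nu$, and a prime marks a quantity computed from $(w',G')$.

### 4.1 Probabilities as rational functions

For a history $h$ of length $t$, the *share* of item 1 is
$$q(h)=\frac1{W_t}\sum_{i\le t}w_i\,h_{t+1-i}.$$
Put $\pi(1|h)=q(h)$ and $\pi(0|h)=1-q(h)$. The probability that the next letter is $y$ is
$$P(y|h)=\pi(y|h)\,\frac{r^y}{1+(r-1)q(h)}=\pi(y|h)\,\frac{\zeta-y}{\zeta-q(h)},\qquad \zeta=\frac1{1-r}.\tag{1}$$
We use $r$ and $\zeta$ interchangeably. In the variable $\zeta$, the set $I$ is a closed arc through $\infty$ that is disjoint from $[0,1]$. For a word $x$, define $P(x|h)$ and $\pi(x|h)$ by multiplying over its letters. For a history $h=10x$, put $P(h)=P(x|10)$.

Repeating the last letter has $\pi\ge1/W$, and ending a run of length $\ell$ has $\pi\ge2^{-\ell}/W$. Also $P(y|h)\ge\pi(y|h)/Q$ and $|q(h)-q'(h)|\le2\|w-w'\|_1$. Hence, if $h$ ends in a run of length $\ell$, then on $I$
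$$\pi(x|h),\,P(x|h)\ge C^{-|x|-\ell},\qquad |P(x|h)-P'(x|h)|\le C|x|\,\|w-w'\|_1.\tag{2}$$

Let $g_z=1/(\zeta-z)$. Substituting (1) verifies the identity
$$\pi(y|h)(z-y)\,g_z=(z-q(h))\,P(y|h)\,g_z+P(y|h)-\pi(y|h).\tag{3}$$

The first lemma is the source of the double exponential. For an integer $K$, put $\delta=\theta^{K/2}$ and $\omega=\exp(-\theta^{-K/5})$.

LEMMA 1. *Let $K$ be large, and let $h$ end in a run of length at most $K$. Let $\nu$ be a signed measure on $I$ of total variation at most 2, with $|\nu(P(x|h))|\le\epsilon$ for all words $x$ of length at most $K+1$. Let $J=[d,1-d]$ with $\delta\le d\le1/4$, and put $E=(C/d)^{K+1}\epsilon+\omega$. Then:*

*(a) $|\nu(g_z)|\le E$ for every complex $z$ within $\delta$ of $J$.*

*(b) If $f$ is a rational function of $\zeta$ with all its poles in $J$, then $|\nu(f)|\le CE\max_\Gamma|f|$, where $\Gamma$ is the curve at distance $\delta$ from $J$.*

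PROOF. Let $H(z)=\nu(g_z)$. Call $z$ a *sample point* if $z\in J$ and $z=q(hx^*)$ for a word $x^*$ of length $K$. For such a $z$, put
$$H_x=\frac{\nu(P(x|h)g_z)}{\pi(x|h)},\qquad \nu_x=\frac{\nu(P(x|h))}{\pi(x|h)}.$$
By (3),
$$(z-y)H_x=(z-q(hx))H_{xy}+\nu_{xy}-\nu_x .$$
At $x=x^*$ the first term on the right vanishes. We work backward through the prefixes of $x^*$, using $|z-y|\ge d$ and $|\nu_x|\le C^K\epsilon$. This gives $|H(z)|\le(C/d)^{K+1}\epsilon$.

Since $w_i\le\sum_{j>i}w_j$, the greedy algorithm writes each number in $[0,W]$ as a subsum of the weights. Lags beyond $K$ have total weight $O(\delta^2)$. So each point of $J$ is within $C\delta^2$ of a sample point.

We now use three classical facts about polynomials [12]. Let $m=\lceil\delta^{-1/2}\rceil$. First, $H$ is analytic and bounded on a fixed neighborhood of $[0,1]$. On a smaller fixed neighborhood it is therefore within $Ce^{-cm}$ of a polynomial $\tilde H$ of degree $m$.

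Second, Markov's inequality bounds the derivative of $\tilde H$ on $J$ by $4m^2\max_J|\tilde H|$. As $m^2\delta^2\to0$, the maximum of $|\tilde H|$ on $J$ is at most twice its maximum on the sample points.

Third, Bernstein's growth inequality gives $|\tilde H|\le e^{Cm\sqrt\delta}\max_J|\tilde H|$ within distance $\delta$ of $J$. Since $m\sqrt\delta\le2$ and $e^{-cm}=o(\omega)$, part (a) follows.

For (b), integrate against $\nu$ the formula $f=f(\infty)+\frac1{2\pi i}\oint_\Gamma f(z)g_z\,dz$, which holds outside $\Gamma$. Here $|\nu(1)|\le\epsilon$ and $|f(\infty)|\le\max_\Gamma|f|$. □

**Plan of the proof.** Weights at lags $T$ and beyond do not affect the data. We may therefore redefine $w_i'=w'_{T-1}w_i/w_{T-1}$ for $i\ge T$, which keeps $w'$ in $\mathcal W$. Put
$$\Delta=\|w-w'\|_1,\qquad\eta=\max_{|h|\le T}|p_{w,G}(h)-p_{w',G'}(h)|.$$
It suffices to find a constant $A$ such that $\Delta\le A^T(\eta+\omega)$ whenever $T\ge A^3$ and $K=\lfloor T/A\rfloor$. Indeed, $A^T\omega\le C\exp(-e^{cT})$, and smaller values of $T$ are covered by enlarging $C$.

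Suppose that there is no such $A$. Then there is a sequence of instances with $\Delta>0$ along which
$$K\to\infty,\qquad T/K\to\infty,\qquad T\le K^2,\qquad C^T(\eta+\omega)=o(\Delta)\ \text{ for every fixed } C.\tag{4}$$
We work along this sequence for the rest of the section. We write $X\lesssim Y$ if eventually $|X|\le C^KY$ for some constant $C$. This notation absorbs powers of $T$. We will show that distant lags contribute at most $\Delta/2$ to $\|w-w'\|_1$, and that recent lags contribute $o(\Delta)$.

### 4.2 Distant lags

A distant weight shows up in the chance that an item returns after a long absence.

LEMMA 2. *Uniformly in $t$, we have $w_t-w_t'\lesssim\theta^t\Delta$.*

PROOF. Let $\nu=G-G'$. By (2), $\nu(P(h))\lesssim\Delta$ for all $|h|\le T$. Lemma 1(a) with $h=10$ and $d=\delta$ gives
$$|\nu(g_z)|\le C^{K^2}\Delta\qquad(0\le z\le1).\tag{5}$$

For $j\ge2$, let $h_j$ be a 1 followed by $j-1$ zeros, and let $q_j=q(h_j)=w_j/W_j$. Then $c2^{-j}\le q_j\le1/2$ and $q_{j+1}\le\theta q_j$. For $2\le t<T$ we have $P(h_t1)=q_tf_t$, where
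$$f_t=\frac{\zeta-1}{\zeta-q_t}\prod_{i=2}^{t-1}\frac{(1-q_i)\zeta}{\zeta-q_i}=f_t(\infty)+\sum_{j=2}^tR_j\,g_{q_j}.$$
We claim that $\nu(f_t)\lesssim\Delta$.

For $i\ne j$, put $\rho_{ij}=(1-q_i)q_j/(q_j-q_i)$. Its modulus is at most $\theta^{j-i}/(1-\theta^{j-i})$ if $i<j$, and at most $1/(1-\theta^{i-j})$ if $i>j$. Thus any product of the $\rho_{ij}$ over distinct $i$ is bounded, and
$$|R_j|\le C\prod_{2\le i<j}|\rho_{ij}|\le C\theta^{(j-2)^2/2}.\tag{6}$$
By (5) and (6), the terms with $j>C_1K$ contribute $O(\Delta)$ to $\nu(f_t)$, if $C_1$ is a large enough constant.

For each remaining $j$, put $H_i=\nu(P(h_i)g_{q_j})$. Identity (3) gives, for $2\le i\le j$,
$$(1-q_i)q_jH_i=(q_j-q_i)H_{i+1}+e_i,\qquad e_i\lesssim\Delta.$$
Taking $i=j$ shows that $H_j\lesssim2^j\Delta$. Taking $i<j$ shows that $\rho_{ij}H_i-H_{i+1}\lesssim2^j\Delta$. Telescoping gives $H_2\prod_{i<j}\rho_{ij}\lesssim2^j\Delta$. Since $H_2=\nu(g_{q_j})$ and $j\le C_1K$, the first inequality in (6) yields $R_j\nu(g_{q_j})\lesssim\Delta$. This proves the claim.

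On $I$ we have $f_t'\ge c$, because $\sum_iq'_i$ is bounded. We also have $|f_t-f_t'|\le CT\Delta$. From $|q_tG(f_t)-q_t'G'(f_t')|\le\eta$ we obtain
$$|q_t-q_t'|\le C\eta+Cq_t\big(|\nu(f_t)|+T\Delta\big)\lesssim\theta^t\Delta.$$
As $w_t=q_tW_t$, the lemma follows for $t<T$. For $t\ge T$ it follows from our choice of the tail of $w'$. □

### 4.3 An alternating past

Let $u$ be the word $10$, and let $u_j$ denote the first $j$ letters of $uuu\cdots$. Consider an idealized user whose past is the infinite word $\cdots uuu$. Let $\bar q(x)$ be her share after a further word $x$, and let $\bar P(x)$ be the probability of $x$.

Put $b=\bar q(\emptyset)=W^{-1}\sum_iw_{2i}$. Then $1/3\le b<1/2$ and $\bar q(1)=1-b$. The word $u$ restores her state exactly, so
$$\bar P(ux)=B\,\bar P(x),\qquad B=\bar P(u)=\frac{b^2\sigma}{\sigma+b(1-b)},\qquad \sigma=\zeta(\zeta-1)=\frac r{(1-r)^2}.\tag{7}$$
Note that $B(r)=B(1/r)$.

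Let $N=\lfloor T/8\rfloor$ and $\varepsilon=\theta^N\Delta$. For a fixed word $Y$ of even length, define the history
$$h_Y=u^N\,Y\,u^{N-|Y|/2},$$
which has length $4N$. Let $\Pi_Y$ and $\Pi_Y'$ be the posterior distributions of $r$ given $h_Y$ in the two models.

Replacing $h_Y$ by the idealized past changes probabilities by about $\theta^{2N}$, which may be far larger than $\Delta$. The next lemma shows that the changes in the two models nearly cancel.

Call a word *admissible* if its length is at most $C_0K$ and its runs have length at most $C_0$. Here $C_0$ is any fixed constant, and other constants may depend on it. Every fixed word is admissible for some $C_0$.

LEMMA 3. *Fix $Y$ and $C_0$. Eventually, every admissible $x$ satisfies*
$$|\Pi_Y(\bar P(x))-\Pi_Y'(\bar P'(x))|\le\varepsilon.$$

PROOF. Drop the subscript $Y$, and let $U=\bar P(x)-P(x|h)$. The difference to be bounded is
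$$\big[\Pi(P(x|h))-\Pi'(P'(x|h))\big]+(\Pi-\Pi')(U)+\Pi'(U-U').$$
By (2), the bracket is at most $C^T\eta$ in modulus for every word $x$ of length at most $T/2$.

Let $q_t$ and $\bar q_t$ be the true and idealized shares just before the $t$-th letter of $x$. They lie in $[d,1-d]$ for a constant $d>0$. Their numerators and denominators differ only by subsums of the weights at lags beyond $2N-|Y|$. In particular, $|q_t-\bar q_t|\le C\theta^{2N}$.

For the second term, write $U=P(x|h)f$. By (1),
$$f=\prod_t\frac{\bar\pi_t\,(\zeta-q_t)}{\pi_t\,(\zeta-\bar q_t)}-1,$$
where $\pi_t,\bar\pi_t$ are the probabilities of the $t$-th letter at $r=1$. On $\Gamma$ each factor is $1+O(\theta^{2N}/\delta)$, so $f\lesssim\theta^{2N}$ there. Apply Lemma 1(b) at the history $hx$, to the measure $P(x|h)\,d(\Pi-\Pi')$. Its hypothesis holds with $\epsilon\lesssim\Delta$, by (2) and the bound on the bracket. We get $(\Pi-\Pi')(U)\lesssim\theta^{2N}\Delta$.

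For the third term, move linearly from $w$ to $w'$ in unit time, and let $\partial$ be the derivative along this path. Then $|\partial\bar q_t|\le C\Delta$. By Lemma 2, the subsums above have derivatives $\lesssim\theta^{2N}\Delta$, so $\partial(q_t-\bar q_t)\lesssim\theta^{2N}\Delta$. Now $P(x|h)$ and $\bar P(x)$ are the same function of their respective shares, and its first and second partial derivatives are bounded for $r\in I$. Hence $\partial U\lesssim\theta^{2N}\Delta$, and the same bound holds for $U-U'$.

By (4), all three terms are $o(\varepsilon)$. □

### 4.4 Recent lags

The idealized user satisfies linear identities that hold for every taste.

LEMMA 4. *For each word $x$ of length $\ell\ge1$ there are numbers $a_k,c_j$, continuous in $w$ and bounded by $C^\ell$, such that for all $r$*
$$\sum_{k=0}^\ell a_k\bar P(u^kx)=\sum_{j=0}^{2\ell}c_j\bar P(u_j).\tag{8}$$
*Moreover, $\Phi_x=\sum_ka_kB^k$ is at least $C^{-\ell}$ on $I$.*

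PROOF. For $z\in[0,1]$, let
$$\phi_z=\frac{(\zeta-z)(\zeta-1+z)}{(\zeta-b)(\zeta-1+b)}=\frac{\sigma+z(1-z)}{\sigma+b(1-b)}.$$
By (7), this is an affine function of $B$ with bounded coefficients. It is bounded away from zero on $I$, since $\sigma\ge c$ there. Let $\Phi_x$ be the product of $\phi_z$ over the $\ell$ shares $z$ that occur before the letters of $x$. This defines the $a_k$, and the left side of (8) is $f_0=\Phi_x\bar P(x)$.

The factors $\zeta-z$ cancel the denominators in $\bar P(x)$. So $f_0$ is a polynomial of degree at most $2\ell$ divided by $(\zeta-b)^\ell(\zeta-1+b)^\ell$. It is bounded by $C^\ell$ on the region $|\zeta-1/2|\ge1/3$, which contains 0 and 1.

Given $f_j$, let $y$ be the last letter of $u_{j+1}$. Put
$$c_j=f_j|_{\zeta=y},\qquad f_{j+1}=(f_j-c_j)\,\frac{\bar P(u_j)}{\bar P(u_{j+1})}.$$
By (1), this step removes one factor from the denominator and creates no pole. By the maximum principle, it increases the bound on the region by at most a constant factor. After $2\ell$ steps a constant $c_{2\ell}$ remains, and unwinding the recursion gives (8). □

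Let $\Psi_x$ be the left side of (8) minus the right side, with $\bar P'$ in place of $\bar P$ but with the coefficients still computed from $w$. By (8) and Lemma 3, for fixed $Y$ and admissible $x$,
$$|\Pi_Y'(\Psi_x)|\le C^{|x|}\varepsilon.\tag{9}$$
This reduces all the recent weights to the single number $\kappa=|b-b'|$.

LEMMA 5. *Eventually, every admissible $x$ satisfies $|\bar q(x)-\bar q'(x)|\le C^{|x|+1}(\kappa+\varepsilon)$.*

PROOF. Let $x$ have length $\ell\ge1$. The functions $B'$ and $\bar P'(u_j)$ depend on $w'$ only through $b'$. Therefore
$$\Psi_x=\Phi_x\cdot(\bar P'(x)-\bar P(x))+O(C^\ell\kappa).$$
Consider the probability measure proportional to $\Phi_x\bar P(x)\,d\Pi'_\emptyset$. Since $\Phi_x\bar P(x)\ge C^{-\ell}$, (9) shows that the mean of $\bar P'(x)/\bar P(x)$ under this measure is $1+O(C^\ell(\kappa+\varepsilon))$. The ratio equals its mean at some $r\in I$, and it is always at least $C^{-\ell}$. At this $r$, its logarithm is $O(C^\ell(\kappa+\varepsilon))$.

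The logarithm is a sum of $\ell$ terms, one for each letter. By (1), the modulus of the $t$-th term is between $ce_t$ and $Ce_t$, where $e_t=|\bar q_t-\bar q'_t|$. Hence
$$e_\ell\le C\sum_{t<\ell}e_t+C^\ell(\kappa+\varepsilon).$$
Induction over the prefixes gives $e_\ell\le C^\ell(\kappa+\varepsilon)$ with a larger $C$. Apply this to $x$ extended by one letter. □

### 4.5 The remaining parameter

To bound $\kappa$, we use the words $Y$ to single out one value of $r$. For $Y$ of even length, define
$$L_Y=\lim_{m\to\infty}\bar P(Yu^m)/B^{m+|Y|/2}.$$
The effect of a letter on later shares decays geometrically, uniformly over $\mathcal W$. So the limit is uniform, positive, and continuous on $\mathcal W\times I$. For the same reason we have, uniformly,
$$P(h_Y)/P(h_\emptyset)-L_Y\to0\ \ (N\to\infty),\qquad L_{Yu^mZ}\to L_YL_Z\ \ (m\to\infty).\tag{10}$$

LEMMA 6. *For each $w\in\mathcal W$, the functions $L_Y$ separate the points of $I$, and their span is dense in the continuous functions on $I$.*

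PROOF. Put $v_i=w_i/W\le1/2$. Start from $Y=0^{2m+1}1^{2m+1}$ and flip the middle 0. By (1) and dominated convergence, this multiplies $L_Y(r)/L_Y(1)$ by a factor that tends, as $m\to\infty$, to
$$f(r)=r\prod_i\big(1+(r-1)v_i\big)^{-1}.$$
Flipping the middle 1 instead gives $f(1/r)$. Using $\sum_i v_i=1$, we compute
$$r\frac{d}{dr}\log\frac{f(r)}{f(1/r)}=-(r-1)^2\sum_i\frac{v_i(1-v_i)(1-2v_i)}{(1+(r-1)v_i)(r+(1-r)v_i)}.$$
This is negative for $r\ne1$. So $f(r)/f(1/r)$ is injective, and the $L_Y$ separate points. Their closed span contains $L_\emptyset=1$ and is an algebra by (10). The Stone–Weierstrass theorem completes the proof. □

LEMMA 7. *We have $\kappa=O(\varepsilon)$.*

PROOF. Otherwise, pass to a subsequence on which $\varepsilon/\kappa\to0$. We may assume that $w$ and $w'$ converge, and that $\Pi_\emptyset,\Pi'_\emptyset$ converge weakly to $\Pi,\Pi'$. In statements about limits, $\bar P,\bar q,B,L_Y$ refer to the limiting weights.

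*First, $\kappa\to0$.* By (2) and (4), the ratio $p(h_Yx)/p(h_\emptyset)$ has the same limit in both models. By (10), this says
$$\Pi(L_Y\bar P(x))=\Pi'(L'_Y\bar P'(x)),$$
and the equality extends to finite products of the $L_Y$.

Push the measures $\bar P(x)\,d\Pi$ and $\bar P'(x)\,d\Pi'$ forward by the maps $r\mapsto(L_Y(r))_Y$ and $r\mapsto(L'_Y(r))_Y$. The images have compact support and equal moments, so they coincide. Both maps are injective by Lemma 6. Comparing the images for $x=1$ and $x=10$ with the image for $x=\emptyset$, we find $r,r'$ such that $\bar P(x)$ at $r$ equals $\bar P'(x)$ at $r'$ for both words. In terms of odds, the limiting values satisfy
$$\frac{rb}{1-b}=\frac{r'b'}{1-b'},\qquad\frac{r(1-b)}b=\frac{r'(1-b')}{b'}.$$
Thus $b=b'$ in the limit. By Lemma 5 all limiting shares agree, and hence so do the limiting weights.

*Next, we linearize.* By Lemma 5 and a diagonal argument, we may assume that the limits
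$$V(x)=\lim\frac{\bar q'(x)-\bar q(x)}\kappa,\qquad D(x)=\lim\frac{\bar P'(x)-\bar P(x)}\kappa$$
exist for every word $x$, the second uniformly in $r$. On words of a fixed length, $V$ is an affine function of the letters. Also $V(\emptyset)=\pm1$. From (7) and (1),
$$D(ux)=B\,D(x)+D(u)\bar P(x),\qquad\frac{D(x1)}{\bar P(x1)}-\frac{D(x0)}{\bar P(x0)}=\frac{V(x)}{\bar q(x)(1-\bar q(x))}.\tag{11}$$

Divide (9) by $\kappa$ and take limits, using (8) and (10). The continuous function $\sum_ka_kD(u^kx)-\sum_jc_jD(u_j)$ integrates to zero against every $L_Y\,d\Pi'$. By Lemma 6, it vanishes on the support of $\Pi'$. Fix $r_0$ in this support, and evaluate $D$ at $r_0$ from now on. Then $D$ satisfies (8) in place of $\bar P$.

*We now solve for $D$.* Let dots denote derivatives in $\log r$. Consider linear functionals $\mu(f)$ that are combinations of
$$f(r_0),\ \dot f(r_0),\ f(1/r_0)\quad\text{if }r_0\neq1,\qquad\qquad f(1),\ \dot f(1),\ \ddot f(1)\quad\text{if }r_0=1.$$
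The functions $1,\bar P(1),B$ span the quadratics in $r$ divided by a fixed positive denominator. By Hermite interpolation, some such $\mu$ has $\mu(1)=0$, $\mu(\bar P(1))=D(1)$, and $\mu(B)=D(u)$.

Because $B(r)=B(1/r)$, the functional $\mu$ annihilates $(B-B(r_0))(f-f(r_0))$ for every smooth $f$. Hence
$$\mu(Bf)=B(r_0)\mu(f)+D(u)f(r_0).$$
By (11), the difference $E(x)=D(x)-\mu(\bar P(x))$ therefore satisfies $E(ux)=B(r_0)E(x)$. It vanishes at $\emptyset$ and at $1$, and so at every $u_j$. It also satisfies (8), which now reads $\Phi_x(r_0)E(x)=0$. Since $\Phi_x>0$, we conclude that $D(x)=\mu(\bar P(x))$ for all $x$.

The ratio $\bar P(x1)/\bar P(x0)$ is a constant multiple of $r$. So the second equation in (11) becomes
$$V(x)=\bar q(x)\,(1-\bar q(x))\,\big(m_0+m_1S(x0)\big)\tag{12}$$
for some constants $m_0,m_1$. If $r_0\ne1$, then $S(x)$ is the value of $\bar P(x)$ at $1/r_0$ divided by its value at $r_0$. If $r_0=1$, then $S(x)=\sum_t(x_t-\bar q_t)$, the derivative of $\log\bar P(x)$ in $\log r$.

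*Finally, (12) contradicts the fact that $V$ is affine.* Suppose that $r_0\ne1$. By Lemma 6, some $Y$ has $\Lambda=L_Y(1/r_0)/L_Y(r_0)\neq1$. Put $Y_0=u^{|Y|/2}$, $Y_1=Y$, and $x_{ij}=Y_iu^mY_ju^m$. Since $V$ is affine,
$$V(x_{11})-V(x_{10})-V(x_{01})+V(x_{00})=0.$$
As $m\to\infty$, we have $\bar q(x_{ij})\to b$ and $S(x_{ij}0)\to\Lambda^{i+j}S(0)$. Thus $m_1(\Lambda-1)^2=0$, and $m_1=0$.

Suppose instead that $r_0=1$. Then $S(x0)$ is affine in $x$. The letter of $x$ at lag $i$ has coefficient $1-W_i/W>0$ in $S(x0)$, and coefficient $w_i/W>0$ in $\bar q(x)$. On words of length three, the third mixed difference of the right side of (12) is therefore a negative multiple of $m_1$. Again $m_1=0$.

In both cases, the second mixed difference of (12) on words of length two is now $-2m_0w_1w_2/W^2$. So $m_0=0$ and $V\equiv0$, which contradicts $V(\emptyset)=\pm1$. □

PROOF OF THEOREM 1. By Lemma 2, there is $\ell=O(K)$ with $\sum_{i>\ell}|w_i-w_i'|\le\Delta/2$. For $i\le\ell$, flipping the letter at lag $i$ in $u^\ell$ changes $\bar q$ by $w_i/W$, and both words are admissible. Lemmas 5 and 7 give $w_i/W-w_i'/W'\lesssim\varepsilon$. The case $i=1$ gives $W-W'\lesssim\varepsilon$. Hence
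$$\sum_{i\le\ell}|w_i-w_i'|\le C^K\theta^N\Delta=o(\Delta).$$
So $\Delta\le\Delta/2+o(\Delta)$, which is impossible. □

## 5. LEARNING THE WEIGHTS

Theorem 1 says that any weights that fit the data are close to the truth. It also keeps an exhaustive search small, so local maxima of the likelihood play no role.

PROOF OF THEOREM 2. Let $n_0\ge\lambda^Tn$ be the number of two-item users, and let $G$ be the empirical distribution of their ratios $r$. Let $\hat p(h)$ be the fraction of them whose sequence begins with $h$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
$$\max_{|h|\le T}|\hat p(h)-p_{w,G}(h)|\le\eta_0:=\sqrt{(T+\log n)/n_0}.$$
Assume this event.

Describe candidate weights $w'$ by their successive ratios, which form a point of $[1/2,\theta]^{T-2}$. Define their *misfit* as
$$\min_{G'}\max_{|h|\le T}|\hat p(h)-p_{w',G'}(h)|.$$
Each $P(h)$ is $CT$-Lipschitz in $r$ and, in the maximum norm, in the ratios. Restricting $G'$ to a grid of spacing $\eta_0/(CT)$ therefore computes the misfit to within $\eta_0$. This is a linear program of polynomial size.

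Start with the whole cube of ratios. In each round, halve every surviving cube in every coordinate. Keep a cube of side $\xi$ if the computed misfit of its center is at most $2\eta_0+CT\xi$. Stop when $\xi\le\eta_0$, and return any surviving center.

A cube containing the true ratios always survives. We have $\exp(-e^{cT})\le1/n$, and the weights at lags below $T$ are at least $2^{-T}$. So by Theorem 1, every surviving center is within $C^T\xi$ of the true ratios. Each of the $O(\log n)$ rounds thus examines at most $C^{T^2}=n^{o(1)}$ cubes. The algorithm may abort if a round has more than $n$. The final error is at most $C^T\eta_0=n^{-1/2}(\log n)^{O(1)}$. □

**Parsimony.** For PLECO weights, the same rate holds for all three parameters, on any compact set of parameters with $\alpha>0$, $\gamma\ge0$, and $w\in\mathcal W$. To see this, treat the lag $i$ as a real variable. The difference of two distinct log-PLECO curves has a second derivative with at most one zero, or else it is linear and nonzero. So it has at most three zeros. The same is true of the derivative of such a curve in any nonzero parameter direction. Both vanish at $i=1$, so $(\alpha,\beta,\gamma)\mapsto(w_2,w_3,w_4)$ is injective with nonsingular derivative. Its inverse is therefore Lipschitz on compact sets.

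## 6. SHORT HISTORIES

We now prove Theorem 3. Constants may depend on $\alpha,\beta,\gamma$, and $Q$.

Fix $F$, and number the items by first appearance. We may assume $k\le T$. A *node* is a prefix $h$ of length less than $T$ that contains at least two items and is followed by a repeat position. There are at most $k^T$ nodes. Let $R_h\in\mathbb R^k$ list the shares of the items at $h$.

LEMMA 8. *For almost every $\beta$ there is a constant $C$ such that, for all $T$ and $F$, distinct nodes satisfy $\|R_h-R_{h'}\|_\infty\ge e^{-CT^2}$.*

PROOF. Scale the weights so that $w_i=a_iX^i$, with $a_i=(i+\gamma)^{-\alpha}$ and $X=e^{-\beta}$. Let the two nodes have lengths $t\le t'$.

If $t=t'$, some item $e$ occupies different lags in the two nodes. Then $W_t(R_h(e)-R_{h'}(e))$ is a polynomial in $X$ whose leading coefficient is some $\pm a_i$.

If $t<t'$, let $e$ be the second item, which first appears at a position $j\ge2$ fixed by $F$. Then $W_tW_{t'}(R_h(e)-R_{h'}(e))$ has leading coefficient
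$$a_ta_{t'}\left[\Big(\frac{t+\gamma}{t+1-j+\gamma}\Big)^{\alpha}-\Big(\frac{t'+\gamma}{t'+1-j+\gamma}\Big)^{\alpha}\right].$$

In both cases the degree is at most $2T$, and the leading coefficient has modulus at least $T^{-C}$. Over all $F$, at most $T^24^T$ polynomials arise. The set of $X$ within $8^{-T}$ of one of their roots has measure $O(T^32^{-T})$. By the Borel–Cantelli lemma, almost every $X$ avoids this set for all large $T$, and then each polynomial has modulus at least $T^{-C}8^{-2T^2}$. Since $W_t\le T$, the lemma follows for these $T$. For the finitely many others, we exclude the roots and enlarge $C$. □

Let $\mathbb E_s$ denote expectation for a user with weights $w$ and qualities $s\in[1,Q]^k$. Write $\operatorname{osc}$ for maximum minus minimum. The next lemma shows that the mean of every nonconstant statistic depends on taste.

LEMMA 9. *For $\beta$ as in Lemma 8, every function $\psi$ of the first $T$ consumptions satisfies*
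$$\operatorname{osc}\psi\le\exp(CT^2k^T)\,\operatorname{osc}_s\mathbb E_s\psi.$$

PROOF. Let $\psi(h)$ be the conditional mean of $\psi$ given $h$ when all qualities are equal. For each item $e$ in a node $h$, put $d_h(e)=\psi(he)-\psi(h)$. Then $\sum_eR_h(e)d_h(e)=0$, and
$$\mathbb E_s\psi=\text{const}+\sum_{\text{nodes }h}P_s(h)\sum_ed_h(e)P_s(e|h).\tag{13}$$

Choose $y$ uniformly in $[0,1]^k$, and put $q_h=\langle R_h,y\rangle$. For any vector $v$, the event $|\langle v,y\rangle|<\xi\|v\|_\infty$ has probability at most $2\xi$. Every item present in a node has share at least $e^{-CT}$. By Lemma 8 and a union bound, some $y$ therefore satisfies
$$|q_h-q_{h'}|\ge e^{-CT^2},\quad|q_h-y_e|\ge e^{-CT^2},\quad\Big|\sum_ed_h(e)R_h(e)y_e\Big|\ge e^{-CT^2}\|d_h\|_\infty\tag{14}$$
for all nodes $h$, all nodes $h'\ne h$, and all $e$.

Take $s(e)=\zeta-y_e$. For $\zeta\ge\zeta_0=Q/(Q-1)$, these qualities can be rescaled into $[1,Q]^k$. We have
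$$P_s(e|h)=R_h(e)\,\frac{\zeta-y_e}{\zeta-q_h}.$$
So $f(\zeta)=\mathbb E_s\psi$ is a rational function, finite at infinity, with at most simple poles at the points $q_h$.

Let $\Omega=\operatorname{osc}_s\mathbb E_s\psi$. The polynomial $(f(\zeta)-f(\zeta_0))\prod_h(\zeta-q_h)$ has degree at most $k^T$. It is bounded by $C^{k^T}\Omega$ on $[\zeta_0,\zeta_0+1]$, and hence, with a larger $C$, on $[0,1]$. By (14), every residue of $f$ has modulus at most $\exp(CT^2k^T)\,\Omega$.

Only $h$ and the nodes that extend it contribute to the residue of (13) at $q_h$. The contribution of $h$ is
$$-P_s(h)\big|_{\zeta=q_h}\sum_ed_h(e)R_h(e)y_e,$$
which by (14) has modulus at least $e^{-CT^3}\|d_h\|_\infty$. An extension $h'$ contributes at most $e^{CT^3}\|d_{h'}\|_\infty$. Induction from the longest nodes to the shortest gives
$$\max_h\|d_h\|_\infty\le\exp(CT^4+CT^2k^T)\,\Omega.$$
Finally, $\operatorname{osc}\psi\le2T\max_h\|d_h\|_\infty$ and $T^4=O(T^2k^T)$. □

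PROOF OF THEOREM 3. Let $\mathcal C$ be the compact convex set of laws obtained by mixing over $s\in[1,Q]^k$ with weights $w$, and let $p$ be its centroid. In a convex body of dimension $m$, each supporting hyperplane lies at least $1/(m+1)$ of the corresponding width away from the centroid [6]. Here $m+1\le k^T$. By Lemma 9, every $\psi$ satisfies
$$\max_s\mathbb E_s\psi-\mathbb E_p\psi\ge\exp(-CT^2k^T)\operatorname{osc}\psi.$$

Replacing $w$ by $w'$ changes each $\mathbb E_s\psi$ by at most $CT\sum_{i<T}|w_i-w_i'|\cdot\operatorname{osc}\psi$. If the constant in the theorem is large enough, then $\max_s\mathbb E'_s\psi\ge\mathbb E_p\psi$ for every $\psi$. No hyperplane strictly separates $p$ from the compact convex set of mixtures with weights $w'$, so $p$ is one of those mixtures. □

## 7. CONCLUSIONS

We determined how much history is needed to separate recency from bounded personal taste in the hybrid model. For weights in $\mathcal W$, the worst-case ambiguity left by $T$ choices between two items is $\exp(-e^{\Theta(T)})$. When enough users start with two items, $\Theta(\log\log n)$ consumptions per user are sufficient, and in the worst case necessary, to learn the weights at nearly the parametric rate.

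These results are asymptotic, and we ran no experiments. The constants in Theorem 1 come from a compactness argument, and we expect them to be large for cutoffs as long as those reported in [2]. Our estimator also discards users who try a third item early. It remains open how to use those users efficiently, and what history length is needed for unbounded quality ratios or for power laws without a cutoff.
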